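# When Post-Hoc Covariate Selection Can Be Equivalent to Pre-Specification in Clustered RCTs: A Sharp Design-Based Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates selected after outcomes are observed can improve precision in clustered RCTs. The selection depends on the treatment allocation, however, so guarantees that hold for pre-specified covariates may be lost. This article determines when that dependence can be removed without setting aside any clusters.

We require the selection to coincide, except with probability $\varepsilon$, with a choice that is independent of the allocation and has expected excess prediction error at most $\delta$ relative to the population lasso with $\ell_1$ budget $B$. Every second-stage analysis then keeps its error rates, up to $\varepsilon$, in finite samples. Consider $m$ clusters, $v$ standardized covariates with arbitrary correlations, and treatment effects of covariate-weighted root mean square size $\tau$. For $\delta\le B^2$, a treatment-blind, polynomial-time randomized lasso attains
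$$\varepsilon\le 8\tau B^2\log(2v)/(\delta^{3/2}\sqrt m).$$
For balanced designs and worst-case covariates, over a stated range of parameters, no rule that returns a linear score or a small covariate set does better, up to a constant factor and an additive $e^{-m}$. Thus the threshold is $\tau B^2\log v=o(\sqrt m)$. With bounded sparse eigenvalues, a benchmark of bounded $\ell_2$ norm, fixed $\delta$ and $\log v=O(\sqrt m)$, the threshold for scores improves to $\tau B^2=o(\sqrt m)$.

## 1. Introduction

Randomized control trials (RCTs) that assign schools, hospitals or communities often rely on baseline covariates to reach their precision targets. When the covariates are named in advance, they are constants under the randomization distribution. Any estimator or test that is valid for fixed covariates can then be used, and a different allocation would have led to the same model. The drawback is that the most predictive covariates may not be known in advance.

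Schochet¹ proposed registering a selection process instead: a pooled lasso on cluster averages, followed by weighted least squares with design-based standard errors.² He noted that the selected covariates can vary across allocations unless the treatment affects no unit, and that the standard errors ignore this variation. The properties of the second stage were assessed by simulation.

This article asks whether the variation itself can be eliminated. Can an outcome-driven rule predict nearly as well as the population lasso and yet return, with high probability, a choice that could have been registered before randomization? If so, no separate post-selection theory is needed for each second-stage method.

The answer depends on one quantity,
$$\Gamma=\frac{\tau B^2\log(2v)}{\delta^{3/2}\sqrt m}.$$
A simple randomized rule fails to match such a choice with probability at most $8\Gamma$ (Theorem 1). In balanced designs, over the parameter range of Corollary 1, every rule with a small output fails with probability at least of order $\min(1,\Gamma)$, less $e^{-m}$, for some covariates and potential outcomes (Theorem 2). For weakly correlated covariates, a second rule removes the factor $\log v$ from the leading term (Theorem 3). The rule's own randomization is essential: in balanced designs, a deterministic rule with failure probability below $1/4$ essentially cannot learn from the outcomes (Proposition 2).

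This article contributes to two literatures. The first concerns data-driven covariate adjustment. Bloniarz et al.³ justify a design-based lasso estimator with $k$ active covariates when $k\log v=o(\sqrt m)$, under conditions on the covariates. Later work treats other estimators or weakens these conditions, notably through cross-fitting.⁴˒⁵˒⁶ Those results are asymptotic and tied to particular estimators. Treatment-blind selection is exact for randomization tests, but this guarantee requires a sharp null hypothesis.⁷˒⁸ Our guarantee is finite-sample, allows heterogeneous effects, and holds for all second-stage analyses at once. With $B^2=k$ and fixed $\tau$, our threshold also shows that $k\log v=o(\sqrt m)$ is the worst-case boundary for a guarantee of this kind.

The second literature concerns algorithms whose output is nearly independent of the sample, known as perfectly generalizing or replicable algorithms.⁹˒¹⁰˒¹¹˒¹² Our definition adapts theirs, and the equivalences in Proposition 1 are standard in substance. Under independent sampling, a quadratic sample cost is known, up to logarithmic factors, for finite hypothesis classes¹¹ and for mean estimation.¹³ Our first rule is a version of the private Frank–Wolfe algorithm,¹⁴ which Zrnic and Jordan¹⁵ use to obtain widened post-selection intervals. To our knowledge, the matching bounds in all five parameters, their derivation from the allocation as the only source of sampling variation, and the improved threshold for weakly correlated covariates are new.

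The article is organized as follows. Section 2 gives the framework, Section 3 presents the selection rules and lower bounds, Section 4 discusses treatment effect estimation, and Section 5 concludes. Proofs are in the appendices.

## 2. Design-Based Framework for Covariate Selection

Of $m$ clusters, $mp$ are assigned to treatment completely at random, with indicators $T=(T_1,\dots,T_m)$. We assume no interference between clusters and treat potential outcomes as fixed. Let $Y_j(t)=(w_j/\bar w)\bar Y_j(t)$ be the mean potential outcome of cluster $j$, scaled by its relative weight, and let $\tau_j=Y_j(1)-Y_j(0)$. The average treatment effect (ATE) is $\beta_1=m^{-1}\sum_j\tau_j$. Observed outcomes satisfy
$$y_j=a_j+(T_j-p)\tau_j,\qquad a_j=pY_j(1)+(1-p)Y_j(0).\tag{1}$$
The vector $\mathbf a$ is the target of a pooled outcome regression. We call the array of potential outcomes the *population*.

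For vectors in $\mathbb R^m$, write $\langle\mathbf u,\mathbf u'\rangle=m^{-1}\sum_j(u_j-\bar u)(u'_j-\bar u')$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The usual $\ell_1$ and $\ell_2$ norms are $|\cdot|_1$ and $|\cdot|_2$. The fixed covariate matrix $\mathbf X$ has columns $\mathbf x_1,\dots,\mathbf x_v$. We use the following conditions:

(C1) Each $\mathbf x_q$ has mean zero and $\|\mathbf x_q\|\le1$.

(C2) $m^{-1}\sum_jx_{jq}^2\tau_j^2\le\tau^2$ for each $q$.

(C3) $\|\mathbf a\|\le1$.

Under (C1), Condition (C2) holds if all $|\tau_j|\le\tau$. It also holds if all $|x_{jq}|\le1$ and the effects have root mean square at most $\tau$. Condition (C3) fixes the scale of the outcome.

A *selection rule* uses $\mathbf X$, $T$, $\mathbf y$ and its own random numbers to produce an output $o$ of one of two types:

- A *score* $\mathbf f=\mathbf X\boldsymbol\gamma$ has size 1 and loss $L(\mathbf f)=\|\mathbf a-\mathbf f\|^2$.
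- A *set* of covariates has size equal to its cardinality. Its loss is the smallest loss of a score in its span.

The benchmark is the population lasso, and regret is measured against it:
$$L_B=\min_{|\boldsymbol\gamma|_1\le B}\|\mathbf a-\mathbf X\boldsymbol\gamma\|^2,\qquad r(o)=\max\{L(o)-L_B,0\}.\tag{2}$$
The *restricted benchmark* adds the constraint $|\boldsymbol\gamma|_2\le1$. With $B=\sqrt k$, both benchmarks cover all models with $k$ nonzero coefficients and $|\boldsymbol\gamma|_2\le1$.

For a given population, let $P_T$ be the distribution of the output under allocation $T$. Let $\bar P=E(P_T)$, and let TV denote total variation distance.

**Definition 1.** A rule is *$(\varepsilon,\delta)$-equivalent to pre-specification* over a class of populations if, for each population in the class, there is a distribution $Q$ on outputs, not depending on $T$, such that
$$E\,\mathrm{TV}(P_T,Q)\le\varepsilon\qquad\text{and}\qquad E_Q\,r(o)\le\delta.$$

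One can view $Q$ as the choice of a well-informed expert who registers covariates before randomization. The next result connects the definition to validity and replication.

**Proposition 1.** Fix a population and a rule with output $\hat o$.

(a) If $E\,\mathrm{TV}(P_T,Q)\le\varepsilon$, then $\hat o$ can be coupled with $o^\circ\sim Q$, independent of $T$, so that $P(\hat o\ne o^\circ)\le\varepsilon$. Hence any analysis that errs with probability at most $\alpha$ for each fixed output errs with probability at most $\alpha+\varepsilon$ after selection.

(b) Under the same condition, a rule with countably many outputs can be run from a random seed so that two independent allocations give different outputs with probability at most $4\varepsilon$. Conversely, if some seeded implementation has disagreement probability at most $\varepsilon$, then $E\,\mathrm{TV}(P_T,\bar P)\le\varepsilon$.

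(c) For each $\alpha\le1/2$, there is a randomized test that rejects with probability exactly $\alpha$ for every fixed output, but with probability $\alpha\{1+E\,\mathrm{TV}(P_T,\bar P)\}$ after selection.

A rule with expected regret at most $\delta$ satisfies Definition 1 with $Q=\bar P$ and $\varepsilon=E\,\mathrm{TV}(P_T,\bar P)$. For such rules, a lower bound on $\varepsilon$ therefore also limits replication across allocations and validity across analyses. The seeded implementation in (b) need not be computationally efficient, and it is not required for (a).

## 3. Randomized Lasso Selection for Clustered RCTs

### 3.1. Selection rule

Fix $B$ and $0<\delta\le B^2$, and set
$$R=\lfloor32B^2/\delta\rfloor,\qquad\kappa=4\log(2v)/\delta.$$
Starting from $\mathbf f_0=\mathbf 0$, for $t=1,\dots,R$ draw $\mathbf z_t$ from the $2v$ signed covariates $\pm B\mathbf x_q$ and update the score:
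$$P(\mathbf z_t=\mathbf z)\propto\exp\{\kappa\langle\mathbf z,\mathbf y-\mathbf f_{t-1}\rangle\},\qquad \mathbf f_t=\frac{t-1}{t+1}\mathbf f_{t-1}+\frac2{t+1}\mathbf z_t.\tag{3}$$
The output is either the score $\mathbf f_R$ or the set of at most $R$ covariates that were drawn. The rule never uses treatment labels, does not require knowledge of $\tau$, and takes $O(mvR)$ operations.

### 3.2. The threshold for arbitrary covariates

**Theorem 1.** Assume (C1) and $0<\delta\le B^2$. For either type of output, rule (3) is $(8\Gamma,\delta)$-equivalent to pre-specification over all populations satisfying (C2).

The next theorem applies to all rules, including those that use treatment labels or unlimited computation.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Suppose that $p=1/2$, $0<\tau\le1$, $0<\delta\le c$ and $B^2\ge C\delta$. Let $\ell$ be an integer with
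$$1\le\ell\le\min\{\log_2(v\delta/B^2),\ \delta m/B^2\}.$$
Then there is a matrix $\mathbf X$ satisfying (C1), with entries in $\{0,\pm1\}$, such that the following holds. If a rule has outputs of size at most $c\ell B^2/\delta$ and is $(\varepsilon,\delta)$-equivalent to pre-specification over the populations satisfying (C2) and (C3), then
$$\varepsilon\ \ge\ c\min\Big\{1,\ \frac{\tau B^2\ell}{\delta^{3/2}\sqrt m}\Big\}-e^{-m}.\tag{4}$$
This holds for either benchmark. When $\ell=1$, the columns of $\mathbf X$ are orthogonal.

We take $C\ge1/c$, so that scores always meet the size limit. Let $\varepsilon^*$ be the smallest $\varepsilon$ attainable by a rule returning a score, over populations satisfying (C2) and (C3), in the worst case over matrices satisfying (C1). Taking $\ell=\lfloor\log_2(v\delta/B^2)\rfloor$ in Theorem 2 gives the following.

**Corollary 1.** Suppose that $p=1/2$, $0<\tau\le1$, $0<\delta\le c$, $B^2\ge C\delta$, $v\ge(B^2/\delta)^2$ and $B^2\log_2v\le\delta m$. Then, for an absolute constant $c'>0$,
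$$c'\min(1,\Gamma)-e^{-m}\ \le\ \varepsilon^*\ \le\ \min(1,8\Gamma).$$
In particular, for fixed $\delta$ and $m\to\infty$ within this range, $\varepsilon^*\to0$ if and only if $\tau B^2\log v=o(\sqrt m)$.

Once $v$ exceeds an absolute constant, the size limit in Theorem 2 exceeds $R$. The same bounds then hold for rules that return sets of at most $R$ covariates.

*Remark 1.* Under the sharp null, $\tau=0$ and the equivalence is exact. If $\tau=O(m^{-1/2})$, the scale of effects that a trial is typically powered to detect, Theorem 1 requires only $B^2\log v=o(m)$ for fixed $\delta$. If an effect $\tau_0$ is anticipated, one can run (3) on $y_j-\tau_0T_j$, which replaces $\tau_j$ by $\tau_j-\tau_0$ in (C2).

*Remark 2.* The upper bounds use the design only through Lemma A.1. They therefore also hold when clusters are randomized independently within blocks at a common rate $p$.

*Remark 3.* Theorem 2 does not say that a particular estimator must fail beyond the threshold. The test in Proposition 1(c) is tailored to the rule and the population. Cross-fitting, for example, avoids the restriction by changing the second-stage analysis.

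### 3.3. The threshold for weakly correlated covariates

The factor $\log v$ in Theorem 2 comes from covariates that overlap heavily. It can be removed under an upper bound on sparse eigenvalues. For a known $\Lambda\ge1$, let $N=\lfloor144\Lambda^2B^2/\delta^2\rfloor+1$ and assume:

(C4) $\|\mathbf X\mathbf h\|\le\Lambda|\mathbf h|_2$ for every $\mathbf h$ with at most $N$ nonzero entries.

Set $\lambda=\delta/(6B)$ and $\eta=\delta/(9\Lambda\sqrt N)$, and compute the pooled elastic net¹⁶
$$\hat{\boldsymbol\gamma}=\operatorname*{argmin}_{\boldsymbol\gamma}\Big\{\|\mathbf y-\mathbf X\boldsymbol\gamma\|^2+2\lambda|\boldsymbol\gamma|_1+\frac\delta3|\boldsymbol\gamma|_2^2\Big\}.\tag{5}$$
Then round the coefficients independently. A coefficient $\eta(i+u)$, with $i$ an integer and $0\le u<1$, becomes $\eta(i+1)$ with probability $\sin^2(\pi u/2)$ and $\eta i$ otherwise. Trigonometric weights of this type are familiar from high-dimensional rounding.¹⁷ The output is the resulting score or its set of covariates.

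**Theorem 3.** Assume (C1), (C4) and $0<\delta\le\min(1,B)$. Relative to the restricted benchmark, the rounded elastic net is $(\varepsilon,\delta)$-equivalent to pre-specification over the populations satisfying (C2) and (C3), with
$$\varepsilon=\frac{60\Lambda N\tau}{\delta^2\sqrt m}+2v\exp\Big(-\frac{m\delta^2}{144B^2\tau^2}\Big).\tag{6}$$

For fixed $\delta$ and $\Lambda$, $N$ is of order $B^2$. If $\tau\le1$ and $\log v=O(\sqrt m)$, then (6) tends to zero whenever $\tau B^2=o(\sqrt m)$. Theorem 2 with $\ell=1$ shows, within its parameter range, that this condition is necessary for scores even when the covariates are orthogonal. We do not claim that (6) is sharp in $\delta$ or $\Lambda$.

### 3.4. The need for a randomized rule

Schochet¹ uses leave-one-out cross-validation so that the same data always give the same covariates. Agreement across allocations turns out to require randomization, as it does in related learning problems.¹⁸

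**Proposition 2.** Let $p=1/2$ and $\tau>0$. Suppose a deterministic rule is $(\varepsilon,\delta)$-equivalent to pre-specification over the populations satisfying (C2) and (C3), with $\varepsilon<1/4$. Then one fixed output has regret at most $4\delta/3$ for every such population.

At any sample size, such a rule has essentially no better worst-case guarantee than ignoring the outcomes. Registering a seed keeps the computation reproducible while avoiding this problem.

## 4. Second-Stage ATE Estimation

By Proposition 1(a), the second stage can use the selected set or score as if it had been registered. This covers weighted least squares on individual-level data,² mixed models, and other pre-planned analyses. Whatever bound on Type 1 error or noncoverage holds for all fixed outputs continues to hold, plus $\varepsilon$. Power is also within $\varepsilon$ of its value under the expert's choice. Using the score as the only covariate costs at most one degree of freedom.

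In balanced designs, regret translates directly into variance. Let $\hat\beta_1(\mathbf f)$ be the treatment-control difference in means of $y_j-f_j$.

**Corollary 2.** Let $p=1/2$, and let $\hat{\mathbf f}$ be the score from Theorem 1 or 3, with the corresponding $\varepsilon$ and benchmark loss $L_B$. Except with probability $\varepsilon$, $\hat\beta_1(\hat{\mathbf f})$ coincides with an exactly unbiased estimator of $\beta_1$ whose variance is at most $4(L_B+\delta)/(m-1)$.

The value $4L_B/(m-1)$ is the variance that would be obtained if the population lasso score were known before the trial.

## 5. Conclusions

This article characterized when outcome-driven covariate selection can have the guarantees of pre-specification without removing clusters from the analysis. For balanced designs and worst-case covariates, over the range in Corollary 1, the unavoidable discrepancy is of order $\min(1,\Gamma)$, up to an exponentially small term. A treatment-blind randomized lasso attains this order in polynomial time. Below the threshold, existing second-stage methods need no modification. Above it, validity has to be established for the particular analysis.

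The results concern rates, and the constants are not optimized. For a trial with a few dozen clusters, the bounds are informative only if effects are very small. Reporting a numerical value of $\varepsilon$ also requires a bound on $\tau$. Future research could sharpen the constants, extend the lower bound to unbalanced designs, and determine the optimal $\varepsilon$ for a given covariate matrix.

## Appendix A. Proof of Theorem 1

Let $\Delta_q=\langle\mathbf x_q,\mathbf y-\mathbf a\rangle$. By (1) and (C1), $\Delta_q=m^{-1}\sum_jx_{jq}\tau_j(T_j-p)$.

**Lemma A.1.** Under (C1) and (C2), $E\Delta_q=0$ and $E e^{t\Delta_q}\le e^{t^2\tau^2/(4m)}$ for all real $t$. Consequently, $E\Delta_q^2\le\tau^2/(2m)$ and $P(|\Delta_q|>z)\le2e^{-mz^2/\tau^2}$.

*Proof.* The $T_j$ are negatively associated.¹⁹ Thus, for constants $c_j$ of a common sign,
$$E\,e^{\sum_jc_j(T_j-p)}\le\prod_jE\,e^{c_j(T_j-p)}\le e^{\sum_jc_j^2/8},$$
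where the last step is Hoeffding's lemma. For general $c_j$, split the sum by sign and apply the Cauchy–Schwarz inequality, which gives the bound $e^{\sum_jc_j^2/4}$. Take $c_j=tx_{jq}\tau_j/m$. The last two claims follow by expansion at $t=0$ and by Chernoff's bound. ∎

Let $Q$ be the distribution of the path $(\mathbf z_1,\dots,\mathbf z_R)$ when (3) is run with $\mathbf a$ in place of $\mathbf y$. It does not depend on $T$. Comparison with a population version of a Gibbs distribution is a device from PAC-Bayesian analysis.²⁰

*Step 1: Regret under $Q$.* Let $\mathbf f^*$ attain $L_B$, and write $\eta_t=2/(t+1)$. The distribution of $\mathbf z_t$ has entropy at most $\log(2v)$. Therefore, given the past,
$$E\langle\mathbf z_t,\mathbf a-\mathbf f_{t-1}\rangle\ge\max_{\mathbf z}\langle\mathbf z,\mathbf a-\mathbf f_{t-1}\rangle-\frac{\log(2v)}\kappa\ge\langle\mathbf f^*,\mathbf a-\mathbf f_{t-1}\rangle-\frac\delta4.$$
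We also have $2\langle\mathbf f^*-\mathbf f_{t-1},\mathbf a-\mathbf f_{t-1}\rangle\ge L(\mathbf f_{t-1})-L_B$ and $\|\mathbf z_t-\mathbf f_{t-1}\|\le2B$. Expanding $L(\mathbf f_t)$ shows that $g_t=E_QL(\mathbf f_t)-L_B$ satisfies
$$g_t\le(1-\eta_t)g_{t-1}+\eta_t\delta/2+4B^2\eta_t^2.$$
Multiplying by $t(t+1)$ and summing over $t$ gives
$$g_R\le\delta/2+16B^2/(R+1)\le\delta.$$
Since $\mathbf f_R$ is feasible in (2), $L(\mathbf f_R)\ge L_B$, so its expected regret is $g_R$. The selected set has no larger loss.

*Step 2: Distance from $Q$.* Let $P_T$ here denote the actual distribution of the path, and let $Q_t$ be the conditional distribution of $\mathbf z_t$ under $Q$. Given the path so far, $\mathbf f_{t-1}$ is the same under both distributions. The actual conditional distribution is therefore $Q_t$ tilted by $\exp\{\kappa\langle\mathbf z,\mathbf y-\mathbf a\rangle\}$. The chain rule for Kullback–Leibler divergence gives
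$$\mathrm{KL}(Q\,\|\,P_T)=\sum_{t=1}^RE_Q\Big[\log E_{\mathbf z\sim Q_t}e^{\kappa\langle\mathbf z,\mathbf y-\mathbf a\rangle}-\kappa E_{\mathbf z\sim Q_t}\langle\mathbf z,\mathbf y-\mathbf a\rangle\Big].$$
Neither $Q$ nor $Q_t$ depends on $T$. Averaging over $T$, the second term in brackets vanishes. By Jensen's inequality and Lemma A.1, the first is at most $\kappa^2B^2\tau^2/(4m)$. Hence
$$E\,\mathrm{KL}(Q\,\|\,P_T)\le R\kappa^2B^2\tau^2/(4m)\le128\,\Gamma^2.$$
Pinsker's and Jensen's inequalities give $E\,\mathrm{TV}(P_T,Q)\le8\Gamma$. Both outputs are functions of the path, so the bound applies to them. ∎

## Appendix B. Proof of Theorem 2

We construct a random population whose signal lies in $d$ dimensions. Allocation independence forces the output to be insensitive to small rotations of the signal, whereas accuracy forces it to be sensitive. Steps 3 and 5 use two established tools, the chaining of Gaussian rotations²¹ and hypercontractivity.²² We may assume $\varepsilon\le0.1$, since otherwise (4) is immediate.

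*Step 1: Covariates.* Let $J$ be the power of two with $B^2/(1600\delta)<J\le B^2/(800\delta)$, and put $d=J\ell$. By taking $C$ large, we may assume that $d$ exceeds any required absolute constant. The assumptions give $2d\le m$.

Form $2d$ groups of $\lfloor m/(2d)\rfloor$ clusters, indexed by $(g,i)$ with $g\le2J$ and $i\le\ell$. Together they contain a fraction $\omega\in(1/2,1]$ of the clusters. Let $H_1,\dots,H_J$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2J$. Define $\mathbf h_{bi}$ to equal $\sqrt{\ell/\omega}\,H_b(g)$ in group $(g,i)$, for each $g$, and zero elsewhere. These $d$ vectors have mean zero and are orthonormal under $\langle\cdot,\cdot\rangle$. We identify their span with $\mathbb R^d$.

The covariates are
$$\sqrt{\omega/\ell}\,\sum_{i=1}^\ell e_i\mathbf h_{bi},\qquad b\le J,\quad\mathbf e\in\{\pm1\}^\ell,\quad e_1=1.$$
There are $J2^{\ell-1}\le v$ of them, and any remaining columns are set to zero. They have entries in $\{0,\pm1\}$, satisfy (C1), and are orthogonal when $\ell=1$.

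Put $V=\omega B^2/J\in(400\delta,1600\delta)$ and $s=\sqrt{V/d}$. Any vector in $\{\pm s\}^d$ is a combination of $J$ covariates with coefficients $\pm B/J$. It is therefore feasible for both benchmarks, because $B^2/J<1600\delta\le1$. Let $\boldsymbol\theta\in\mathbb R^d$ have coordinates $\langle\mathbf a,\mathbf h_{bi}\rangle$. Matching the signs of $\boldsymbol\theta$ gives
$$L_B\le\|\mathbf a\|^2-2s|\boldsymbol\theta|_1+V.\tag{B.1}$$

*Step 2: A random population.* Set
$$\nu=\min\{\tau/4,\ s\sqrt{m/d}\},\qquad u=\nu/(s\sqrt m)\le d^{-1/2}.$$
Draw $\boldsymbol\mu\sim N(\mathbf 0,s^2\mathbf I_d)$ and independent standard normal variables $Z_j(t)$, and let
$$Y_j(t)=\Big(\sum_{b,i}\mu_{bi}\mathbf h_{bi}\Big)_j+\nu Z_j(t).$$
Chernoff's bound gives $P(\chi_m^2>8m)\le e^{-2m}$. Apply this to the vectors $\{Z(1)\pm Z(0)\}/\sqrt2$. Except with probability $2e^{-2m}$, we have
$$m^{-1}\sum_j\tau_j^2\le16\nu^2\le\tau^2\qquad\text{and}\qquad\|\mathbf a\|\le|\boldsymbol\mu|_2+2\nu.$$
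On this event, (C2) and (C3) hold whenever $|\boldsymbol\mu|_2\le1/2$.

Let $\mathbf y'$ be the outcomes that would be observed under the complementary allocation $1-T$. Given $(\boldsymbol\mu,T)$, the vectors $\mathbf y$ and $\mathbf y'$ are independent, with the same normal distribution, which does not depend on $T$. The coordinates $\langle\mathbf y,\mathbf h_{bi}\rangle\sim N(\mu_{bi},u^2s^2)$ are sufficient for $\boldsymbol\mu$.

Write $K(T,\mathbf y)$ for the distribution of the rule's output given the data. Write $M_T(\boldsymbol\mu)$ for its average over $\mathbf y$ given $\boldsymbol\mu$.

*Step 3: Insensitivity to rotations.* Both $T$ and $1-T$ are uniform allocations. For a population in the class, Definition 1 and the triangle inequality give
$$E_T\,\mathrm{TV}\{K(T,\mathbf y),K(1-T,\mathbf y')\}\le2\varepsilon.$$
Average over the population, and use convexity of TV to integrate out $\mathbf y'$:
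$$E\big[\mathrm{TV}\{K(T,\mathbf y),M_{1-T}(\boldsymbol\mu)\}\,1\{|\boldsymbol\mu|_2\le1/2\}\big]\le2\varepsilon+2e^{-2m}.\tag{B.2}$$
Let $\boldsymbol\mu'$ be an independent draw from the posterior of $\boldsymbol\mu$ given $\mathbf y$. Then (B.2) also holds with $\boldsymbol\mu'$ in place of $\boldsymbol\mu$. The pair $(\boldsymbol\mu,\boldsymbol\mu')$ is Gaussian and independent of $T$, with coordinatewise correlation $\cos\varphi=1/(1+u^2)$, where $u\le\varphi\le2u$. Applying the triangle inequality and relabeling $1-T$ as $T$ gives
$$E\big[\mathrm{TV}\{M_T(\boldsymbol\mu),M_T(\boldsymbol\mu')\}\,1\{|\boldsymbol\mu|_2,|\boldsymbol\mu'|_2\le1/2\}\big]\le4(\varepsilon+e^{-2m}).\tag{B.3}$$

Let $\boldsymbol\mu_0$ and $\tilde{\boldsymbol\mu}$ be independent $N(\mathbf 0,s^2\mathbf I_d)$ vectors, and define
$$\boldsymbol\mu_i=\cos(i\varphi)\boldsymbol\mu_0+\sin(i\varphi)\tilde{\boldsymbol\mu},\qquad0\le i\le n=\lceil40/(\varphi\sqrt d)\rceil.$$
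Consecutive terms have the joint distribution in (B.3). All terms have norm at most $1/2$ if $|\boldsymbol\mu_0|_2^2+|\tilde{\boldsymbol\mu}|_2^2\le1/4$. By Markov's inequality, this fails with probability at most $8V\le0.01$ when $c$ is small. Therefore
$$E\,\mathrm{TV}\{M_T(\boldsymbol\mu_0),M_T(\boldsymbol\mu_n)\}\le0.01+4n(\varepsilon+e^{-2m}).\tag{B.4}$$
Since $\varphi\sqrt d\le2$, the total angle $\psi=n\varphi$ lies in $[40/\sqrt d,\,42/\sqrt d]$. In particular, $\psi\le\pi/2$ and $n\le42/(u\sqrt d)$.

*Step 4: Consequences of accuracy.* For an output $o$, let $\Pi_o$ be the projection onto its span, and define
$$G_o=\{\boldsymbol\mu:|\Pi_o\boldsymbol\mu|_2^2\ge V/8\}.$$
For small $c$, the size limit ensures that the span has dimension at most $d/32$. For each fixed $o$, Chernoff's bound for a chi-squared variable gives
$$P(\boldsymbol\mu\in G_o)\le2^{d/64}e^{-d/32}\le e^{-d/64}.\tag{B.5}$$

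We claim that the actual output satisfies
$$P(\boldsymbol\mu\notin G_{\hat o})\le0.2.\tag{B.6}$$
Consider the following four events.

1. The population lies in the class. This fails with probability at most $4V+2e^{-2m}$.
2. We have $r(\hat o)\le100\delta\le V/4$. For a population in the class, this fails with probability at most $\varepsilon+0.01$, by Definition 1 and Markov's inequality.
3. We have $|\boldsymbol\theta|_1\ge0.75\,sd$. The coordinates of $\boldsymbol\theta$ are independent centered normal variables with variance $s^2(1+u^2/2)$, and $\sqrt{2/\pi}>0.79$. By Chebyshev's inequality, this fails with probability $O(1/d)$.
4. We have $|\boldsymbol\theta-\boldsymbol\mu|_2^2\le V/100$. The left side has mean $du^2s^2/2\le V/(2d)$, so this fails with probability at most $50/d$.

The total failure probability is at most $0.2$ when $c$ is small and $d$ is large. When all four events hold, (B.1) gives
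$$|\Pi_{\hat o}\boldsymbol\theta|_2^2\ge\|\mathbf a\|^2-L(\hat o)\ge V/2-V/4.$$
Hence $|\Pi_{\hat o}\boldsymbol\mu|_2\ge0.4\sqrt V$, which proves (B.6).

*Step 5: Sensitivity to rotations.* We use Nelson's hypercontractive inequality²² in the following form. If $\boldsymbol\mu_0$ and $\boldsymbol\mu_n$ are jointly Gaussian, each $N(\mathbf 0,s^2\mathbf I_d)$, with cross-covariance $\rho s^2\mathbf I_d$, then for nonnegative $F$ and $F'$,
$$E\,F(\boldsymbol\mu_0)F'(\boldsymbol\mu_n)\le\|F\|_{L^{1+\rho^2}}\|F'\|_{L^2}.$$
Here $\rho=\cos\psi$.

Fix $T$. The distributions of $\mathbf y$ for different $\boldsymbol\mu$ are mutually absolutely continuous. Thus $M_T(\boldsymbol\mu)$ has a density $\pi(o\mid\boldsymbol\mu)$ with respect to $M_T(\mathbf 0)$. Apply the inequality with $F'=\sqrt{\pi(o\mid\cdot)}$ and $F=F'1_{G_o}$. By Hölder's inequality and (B.5),
$$E\Big[\sqrt{\pi(o\mid\boldsymbol\mu_0)\pi(o\mid\boldsymbol\mu_n)}\,1\{\boldsymbol\mu_0\in G_o\}\Big]\le E\,\pi(o\mid\boldsymbol\mu_0)\,\exp\Big\{-\frac d{64}\Big(\frac1{1+\rho^2}-\frac12\Big)\Big\}.$$
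We have
$$\frac1{1+\rho^2}-\frac12\ge\frac{\sin^2\psi}4\ge\frac{\psi^2}{\pi^2}\ge\frac{1600}{\pi^2d},$$
so the exponential factor is below $0.1$.

One minus the total variation distance is the integral of the minimum of the two densities. Bound this minimum by $\pi(o\mid\boldsymbol\mu_0)$ when $\boldsymbol\mu_0\notin G_o$, and by the geometric mean otherwise. Integrating over $o$, averaging over $T$ and using (B.6), we obtain
$$1-E\,\mathrm{TV}\{M_T(\boldsymbol\mu_0),M_T(\boldsymbol\mu_n)\}\le0.2+0.1.$$
Together with (B.4), this yields
$$\varepsilon+e^{-2m}\ge\frac{0.69}{4n}\ge\frac{u\sqrt d}{250}=\frac1{250}\min\Big\{1,\frac{\tau d}{4\sqrt{Vm}}\Big\}.$$
Since $d>\ell B^2/(1600\delta)$ and $V<1600\delta$, inequality (4) follows. ∎

## Appendix C. Proof of Theorem 3

Let $F_{\mathbf y}$ be the objective in (5), and let $\bar{\boldsymbol\gamma}$ minimize $F_{\mathbf a}$. Let $Q$ be the distribution of the rounded version of $\bar{\boldsymbol\gamma}$. Define
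$$u_q=\langle\mathbf x_q,\mathbf a-\mathbf X\bar{\boldsymbol\gamma}\rangle,\qquad A=\{q:|u_q|\ge\lambda/2\}.$$
The set $A$ does not depend on $T$. By the first-order conditions, it contains the support of $\bar{\boldsymbol\gamma}$.

*Step 1: Size of $A$.* Comparing $\bar{\boldsymbol\gamma}$ with zero gives $\|\mathbf a-\mathbf X\bar{\boldsymbol\gamma}\|\le1$. Suppose $A$ contained $N$ indices, and let $\mathbf h$ equal $\operatorname{sgn}(u_q)$ on those indices and zero elsewhere. Then (C4) would give
$$N\lambda/2\le\langle\mathbf X\mathbf h,\mathbf a-\mathbf X\bar{\boldsymbol\gamma}\rangle\le\Lambda\sqrt N.$$
This contradicts $N>4\Lambda^2/\lambda^2$. Hence $|A|<N$.

*Step 2: Regret under $Q$.* Comparing $\bar{\boldsymbol\gamma}$ with the restricted benchmark gives
$$L(\mathbf X\bar{\boldsymbol\gamma})\le L_B+2\lambda B+\delta/3=L_B+2\delta/3.$$
Rounding leaves zeros unchanged and moves each other coefficient by at most $\eta$. By (C4), it moves the score by at most $\Lambda\eta\sqrt N=\delta/9$. The loss therefore increases by at most $2\delta/9+\delta^2/81\le\delta/3$, so the regret is at most $\delta$.

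*Step 3: Stability before rounding.* Put $\mathbf h=\hat{\boldsymbol\gamma}-\bar{\boldsymbol\gamma}$, and let $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_v)'$ be as in Appendix A. Expand $F_{\mathbf a}$ around $\bar{\boldsymbol\gamma}$. The first-order contribution of each coordinate is nonnegative. For $q\notin A$, it equals $2\lambda|h_q|-2u_qh_q\ge\lambda|h_q|$. Thus
$$\frac\delta3|\mathbf h|_2^2+\lambda\sum_{q\notin A}|h_q|\le F_{\mathbf a}(\hat{\boldsymbol\gamma})-F_{\mathbf a}(\bar{\boldsymbol\gamma})\le2\boldsymbol\Delta'\mathbf h,$$
where the second inequality uses $F_{\mathbf y}(\hat{\boldsymbol\gamma})\le F_{\mathbf y}(\bar{\boldsymbol\gamma})$.

On the event $\max_q|\Delta_q|\le\lambda/2$, the terms outside $A$ can be dropped from both sides, giving $|\mathbf h|_2\le6|\boldsymbol\Delta_A|_2/\delta$. By Lemma A.1, this event fails with probability at most the second term of (6). The lemma also gives $E|\boldsymbol\Delta_A|_2\le\tau\sqrt{N/(2m)}$.

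*Step 4: Rounding.* For a single coefficient, consider the vector of square roots of its rounding probabilities as a point in $\ell_2(\mathbb Z)$. As the coefficient varies, this point moves continuously at speed $\pi/(2\eta)$. Squared distances between root densities are subadditive over independent coordinates, and TV is at most the distance between root densities. Hence
$$\mathrm{TV}(P_T,Q)\le\pi|\mathbf h|_2/(2\eta).$$
The event in Step 3 therefore contributes at most
$$\frac\pi{2\eta}\cdot\frac6\delta\cdot\tau\sqrt{\frac N{2m}}=\frac{27\pi}{\sqrt2}\,\frac{\Lambda N\tau}{\delta^2\sqrt m}\le\frac{60\Lambda N\tau}{\delta^2\sqrt m}$$
to $E\,\mathrm{TV}(P_T,Q)$. This proves (6). ∎

## Appendix D. Remaining Proofs

*Proof of Proposition 1.* For (a), couple $P_T$ and $Q$ maximally given $T$. The second coordinate has conditional distribution $Q$ for every $T$, so it is independent of $T$.

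For (b), correlated sampling²³ provides a map $g(P,\text{seed})$ whose value has distribution $P$. For any two distributions $P$ and $P'$ on a countable set, its values differ with probability at most $2\,\mathrm{TV}(P,P')$. For independent allocations $T$ and $T'$, we have $E\,\mathrm{TV}(P_T,P_{T'})\le2\varepsilon$, which gives the first claim. Conversely, the output under $T'$ has distribution $\bar P$ and is independent of $T$. The disagreement probability therefore bounds the distance between the joint distribution of $(T,\hat o)$ and the product of its marginals. That distance equals $E\,\mathrm{TV}(P_T,\bar P)$.

For (c), let $D=\{(T,o):(dP_T/d\bar P)(o)>1\}$, and let $b(o)$ be the probability that $(T,o)\in D$ for fixed $o$. Reject with probability
$$\alpha\{1+1_D(T,o)-b(o)\}\in[0,1].$$
This has mean $\alpha$ for fixed $o$, and mean $\alpha\{1+E\,\mathrm{TV}(P_T,\bar P)\}$ when $o=\hat o$. ∎

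*Proof of Proposition 2.* For a deterministic rule,
$$3/4<1-\varepsilon\le\sum_oP(\hat o=o)Q(o).$$
Thus each of the two distributions gives mass above $3/4$ to some output. It must be the same output, since otherwise the sum would be at most $1/2$. Call it the modal output. Its regret is at most $4\delta/3$.

Two populations that differ in one potential outcome produce identical data on half of the allocations. Both produce their modal outputs on more than half of the allocations. These two events intersect, so the modal outputs agree.

The populations satisfying (C2) and (C3) strictly form a nonempty open convex set. Any two of them can be joined within that set by finitely many changes of one potential outcome. The modal output is therefore constant on this set, and its regret bound extends to the closure by continuity. ∎

*Proof of Corollary 2.* When $p=1/2$ and $\mathbf f$ is fixed, (1) gives
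$$\hat\beta_1(\mathbf f)-\beta_1=\frac4m\sum_j(T_j-\tfrac12)(a_j-f_j).$$
This has mean zero and variance $4L(\mathbf f)/(m-1)$. Apply this to the allocation-independent score in Proposition 1(a), whose expected loss is at most $L_B+\delta$. ∎
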